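\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\sort}{sort}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Hom}{Hom}
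\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{Dimension-free stability of sorting based embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a finite group $G$ act orthogonally on a Euclidean space $V$, and let $\gamma$ be obtained by sorting the coorbits of $N$ windows and applying a linear readout. Balan, Tsoukanis and Wellershoff proved that $\gamma$ has finite distortion as soon as it separates orbits. We prove a quantitative form of their theorem, valid with probability $1-2e^{-N}$ after a Gaussian perturbation of the windows. If the readout treats the windows separately, and any two orbits are told apart by at least $s \geq 1$ windows, then the distortion is at most $K^{N/s}$ with $K$ independent of $V$ and $N$. The rate $N/s$ is optimal. For an arbitrary integer readout $\alpha$, separation alone gives distortion at most $(2\norm{\alpha})^{KN}$.

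Consequently, whenever $N_0$ generic windows separate orbits, $(1+\varepsilon)N_0$ Gaussian windows give a distortion that is bounded independently of the dimension.
\end{abstract}

\section{Introduction}

When the labels of a learning problem do not change under a group of symmetries, one may pass the data through a fixed invariant feature map and train an unconstrained model on the features. How well this works depends on how faithfully the features represent the orbits.

Let a finite group $G$ act orthogonally on a Euclidean space $V$ of dimension $d \geq 1$. Write $v \sim w$ if $v$ and $w$ lie in one orbit, and put $\dist(v,w) := \min_{g \in G}\norm{v-gw}$. For an invariant map $h : V \to \R^D$, let $c(h)$ and $C(h)$ be the best constants in
\[
    c(h) \dist(v,w) \leq \norm{h(v)-h(w)} \leq C(h) \dist(v,w), \qquad v,w \in V.
\]
The \emph{distortion} of $h$ is $\cond(h) := C(h)/c(h)$, which we take to be infinite if $c(h) = 0$. There are three increasingly demanding requirements.
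\begin{enumerate}
    \item \emph{Orbit separation.} Different orbits have different images.
    \item \emph{Bi-Lipschitz condition.} The distortion is finite.
    \item \emph{Dimension-free stability.} The distortion remains bounded when $G$ is fixed and $d$ grows.
\end{enumerate}
The first is usually verified by counting dimensions. The third is what limits the amplification of noise for high-dimensional data. For sorting based embeddings, the first is known to imply the second. This paper is about passing from the first to the third.

\subsection{Sorting-based embeddings}

We treat two settings at once. In each of them, a \emph{window} $\phi$ from a Euclidean space $P$ determines a linear \emph{coorbit} map $\kappa_\phi : V \to \R^M$.
\begin{enumerate}[(S1)]
    \item $G$ is any group of order $M$, $P = V$ and $\kappa_\phi v = (\langle v, g\phi\rangle)_{g \in G}$.
    \item $G = S_M$ permutes the rows of $V = \R^{M \times n}$, $P = \R^n$ and $\kappa_\phi X = X\phi$.
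\end{enumerate}
Let $\sort$ arrange the entries of a vector in decreasing order. Given windows $\Phi = (\phi_i)_{i=1}^N$ and a linear \emph{readout} $\alpha : \R^{M \times N} \to \R^D$, define
\[
    \beta_\Phi(v) := \big(\sort(\kappa_{\phi_i}v)\big)_{i=1}^N, \qquad \gamma := \alpha \circ \beta_\Phi.
\]

Setting (S2) goes back to \cite{BHS}, and its variant with one inner product per window to \cite{DG}. In (S1), keeping the largest entry of each coorbit gives the max filter banks of \cite{CIMP}, and keeping other entries gives the embeddings of \cite{BT1,BT2}. For such selections of entries, Balan and Tsoukanis \cite{BT1} showed that separation implies the bi-Lipschitz condition. The main theorem of Balan, Tsoukanis and Wellershoff \cite[Theorem~1]{BTW} extends this to every $\alpha$. By a lemma of Sverdlov, Davidson, Dym and Amir \cite{SDDA}, it even holds for all continuous, positively homogeneous, piecewise linear invariants; see Tsoukanis \cite[Theorem~1.2]{T}, who also proves that the infimum defining $c$ is attained. These results do not say how large $c(\gamma)$ is, a question raised in \cite[Section~1.3]{BTW}.

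Estimates are available for particular readouts, with numbers of windows that can far exceed what separation requires. Mixon and Qaddura \cite{MQ} bound the distortion of Gaussian max filter banks by an argument that needs more than $\chi(G)(d-1)$ windows, where $\chi(G) \leq \abs{G}$ is their Voronoi characteristic, although $2d$ generic windows separate orbits. In (S2), Dym, Wellershoff, Tsoukanis, Levy and Balan \cite{DWTLB} obtain distortion of order $M^2$ from about $M^2n$ windows, and separation from $M(n-1)+1$ windows.

The behaviour close to the separation threshold is understood for sign retrieval, where $G = \{\pm 1\}$. There, $(2+\varepsilon)d$ Gaussian windows are uniformly stable \cite{BCMN,BW}, while $2d-1$ Gaussian windows are exponentially unstable \cite{S,H}, as are any fixed number more \cite{WHY}.

\subsection{Results}

We call $\alpha$ \emph{windowwise} with blocks $\alpha_1,\dots,\alpha_N$ if $\alpha(x_1,\dots,x_N) = (\alpha_1x_1,\dots,\alpha_Nx_N)$. The identity, the selections of entries and the readouts of \cite{DG} are all of this form. We then write $\gamma_i(v) := \alpha_i\sort(\kappa_{\phi_i}v)$ and define the \emph{separation number}
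\[
    s(\gamma) := \min_{v \not\sim w} \#\{ i \in [N] : \gamma_i(v) \neq \gamma_i(w) \}.
\]
Thus $\gamma$ separates orbits exactly when $s(\gamma) \geq 1$, and it still does so after any $s(\gamma)-1$ windows are erased.

We regard $\Phi$ as an operator $\R^N \to P$, and $\norm{\cdot}$ denotes Euclidean and operator norms. In the spirit of smoothed analysis \cite{ST}, we say that $\Phi$ is \emph{$B$-smoothed} if $\Phi = \Phi_0 + \Psi$, where $\Phi_0$ is deterministic with $\norm{\Phi_0} \leq B\sqrt N$ and $\Psi$ has independent standard Gaussian columns. Up to scaling, these are arbitrary windows of norm at most $\sqrt N$, perturbed by noise of standard deviation $1/B$. We always assume $d \leq MN$, since separation is impossible otherwise.

\begin{theorem}[Main result]\label{thm:main}
    Fix $G$, a number $B \geq 1$ and a finite set $\calA$ of rational matrices with $M$ columns. There is a constant $K$, independent of $V$, $N$, $\Phi_0$ and $\alpha$, such that the following holds for $B$-smoothed windows.
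    \begin{enumerate}[(a)]
        \item Let $\alpha$ be any nonzero integer matrix. With probability at least $1-2e^{-N}$, the embedding $\gamma$ separates orbits if and only if
        \[
            \cond(\gamma) \leq (2\norm{\alpha})^{KN}.
        \]
        \item Let $\alpha$ be windowwise with blocks in $\calA$. With probability at least $1-2e^{-N}$, if $\gamma$ separates orbits, then
        \[
            c(\gamma) \geq K^{-N/s(\gamma)}\sqrt N \qquad\text{and}\qquad \cond(\gamma) \leq K^{N/s(\gamma)}.
        \]
        \item Let $\alpha$ be as in (b) and $\Phi_0 = 0$. With probability at least $1-1/N$, if $\gamma$ separates orbits, then
        \[
            c(\gamma)^2 \leq K s(\gamma) \log\big(eN/s(\gamma)\big).
        \]
    \end{enumerate}
    For a finite set $\calA$ of real matrices, (c) is unchanged and the conclusion of (b) holds whenever $s(\gamma) \geq K$.
\end{theorem}

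For windowwise readouts, $C(\gamma) \leq K\sqrt N$ with overwhelming probability. Items (b) and (c) therefore give a dimension-free counterpart of the equivalence in \cite{BTW}: for Gaussian windows, \emph{the maps $\gamma/\sqrt N$ are uniformly bi-Lipschitz if and only if a fixed fraction of the windows separates each pair of orbits}. In particular, theorems on generic separation become theorems on stability.

\begin{corollary}\label{cor:generic}
    In the situation of Theorem~\ref{thm:main}(b), let $N_0 \leq N$ and suppose that any $N_0$ of the maps $\gamma_i$ jointly separate orbits for almost every choice of windows. Then, with probability at least $1-2e^{-N}$,
    \[
        \cond(\gamma) \leq K^{N/(N-N_0+1)}.
    \]
    If $N \geq (1+\varepsilon)N_0$, the right-hand side is at most $K^{1+1/\varepsilon}$.
\end{corollary}

The exponent $N/s$ cannot be improved, whether $s$ is bounded, a small multiple of $N$, or in between. For bounded $s$, more precise asymptotics are given in \cite{S,H,WHY}.

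\begin{theorem}\label{thm:sharp}
    Let $G = \{\pm 1\}$ act on $\R^d$ and let $\gamma_i(v) = \abs{\langle v,\phi_i\rangle}$ with standard Gaussian windows. Let $k \geq 1$, $d \geq 8k+9$ and $N = 2d-2+k$. Then $s(\gamma) = k$ almost surely, and $c(\gamma) \leq e^{-N/(17k)}\sqrt N$ with probability at least $1/3$.
\end{theorem}

\begin{remark}[Scope]
    Some windows have to be excluded. In sign retrieval on $\R^2$, the windows $\phi_i = (1,\delta i)$ have $s(\gamma) = N-2$ for every $\delta > 0$, but the distortion tends to infinity as $\delta \to 0$. What holds for all windows and all real readouts is Proposition~\ref{prop:deterministic} below, which recovers \cite[Theorem~1]{BTW}.

    The constant $K$ in (b) must depend on the group, by the lower bound of order $\sqrt M$ in \cite{DWTLB}. We obtain it by compactness and do not estimate it. So, when windows are plentiful, the bounds of \cite{MQ,DWTLB} say more about the dependence on $G$.
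\end{remark}

The proof views a pair with $\gamma(v) \approx \gamma(w)$ as an approximate solution of a system of linear inequalities. Hoffman's error bound \cite{Hof} then provides an exact solution, but this may be exponentially far away. The main new step, Proposition~\ref{prop:erasure}, shows that the loss drops to $K^{N/k}$ if the inequalities of $k$ windows may be violated. The subspace potential used there is modelled on the critical subspaces of Brascamp--Lieb theory \cite{BCCT} and on the thresholds for local properties of random linear codes \cite{LMS}.

\subsection{Examples}

\begin{example}[Max filters and other selections of entries]
    In (S1), let $d \geq 2$ and let each $\alpha_i$ keep a non-empty set of entries. By \cite[Theorem~2.4]{BT2}, $2d-d_G$ generic windows separate orbits, where $d_G$ is the dimension of the fixed subspace. So $(1+\varepsilon)(2d-d_G)$ Gaussian windows give distortion at most $K(G)^{1+1/\varepsilon}$, for every finite group and every representation.
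\end{example}

\begin{example}[Permutation invariant representations]
    In (S2), let $N_0(M,n)$ be the least number of generic windows for which $\beta_\Phi$ separates orbits; see \cite{DWTLB,LS} for work on this number. Corollary~\ref{cor:generic} does not require its value: $(1+\varepsilon)N_0(M,n)$ Gaussian windows give distortion at most $K(M)^{1+1/\varepsilon}$ for all $n$.
\end{example}

\begin{example}[One inner product per window]
    In (S2), let $M \geq 2$ and consider the embedding $\gamma_i(X) = b_i^\top\sort(X\phi_i)$ of \cite{DG}, which is the main application in \cite{BTW}. Let $0 < \varepsilon \leq 1$, $q_0 := (M-1)(M!)^2$ and $q := \lceil 12q_0/\varepsilon\rceil$. Let the $b_i$ run cyclically through the vectors $(1,j,\dots,j^{M-1})$, $j \in [q]$. Then $N \geq \max\{(2+\varepsilon)Mn, q\}$ Gaussian windows give a distortion bounded in terms of $M$ and $\varepsilon$ only.

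    To see this, let $X \not\sim Y$ and call $b$ \emph{blind} to this pair if $b^\top(\sigma X-\tau Y) = 0$ for some $\sigma,\tau \in S_M$. Any $M$ of our $q$ vectors are independent, so at most $q_0$ of them are blind. If $b_i$ is not blind, then $\gamma_i(X) = \gamma_i(Y)$ confines $\phi_i$ to finitely many hyperplanes. For $\abs{I} = 2d+1$, the semialgebraic set of all $(X,Y,(\phi_i)_{i \in I})$ for which this occurs at every $i \in I$ has dimension at most $2d+\abs{I}(n-1) < \abs{I}n$. Its projection to the windows is a null set. Hence, almost surely, $s(\gamma) \geq N-2d-q_0\lceil N/q\rceil \geq \varepsilon N/6$, and Theorem~\ref{thm:main}(b) applies.
\end{example}

\section{Generic separation gives stability at the optimal rate}

Here we deduce Corollary~\ref{cor:generic} from the main result and prove Theorem~\ref{thm:sharp}.

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
    The windows have a density, so almost surely every set of $N_0$ maps $\gamma_i$ separates orbits. Two different orbits then agree at no more than $N_0-1$ windows. Thus $s(\gamma) \geq N-N_0+1$, and we apply Theorem~\ref{thm:main}(b).
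\end{proof}

As in \cite{S,H}, instability comes from a second moment argument.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
    Every pair $v \not\sim w$ can be written as $v = y+x$, $w = y-x$ with $x,y \neq 0$, and then
    \[
        \abs{\gamma_i(v)-\gamma_i(w)} = 2\min\{\abs{\langle x,\phi_i\rangle},\abs{\langle y,\phi_i\rangle}\}, \qquad \dist(v,w) = 2\min\{\norm{x},\norm{y}\}.
    \]
    Put $n := d-1$. Almost surely, any $d$ windows are independent. The largest number of windows in a union of two hyperplanes is then $2n$, so $s(\gamma) = k$.

    For $S \subseteq [2n]$ with $\abs{S} = n$, let $x_S$ be a unit normal of the windows indexed by $S$. Let $\Gamma \in \R^{k \times d}$ have the last $k$ windows as its rows. Taking $x = x_S$ and $y = x_{[2n]\setminus S}$ shows that $c(\gamma) \leq \norm{\Gamma x_S}$.

    We only use sets $S$ that contain one element of each pair $\{2i-1,2i\}$, and we identify them with binary words of length $n$. By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of all words. A greedy choice thus yields a family $\calS$ of at least $e^{n/8}$ words at mutual distances greater than $n/4$.

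    Let $S,S' \in \calS$ have distance $j$, so that $j \geq 2(k+1)$. Given their common windows, the lines through $x_S$ and $x_{S'}$ are independent and uniform in a space of dimension $j+1$. Hence $\zeta := \abs{\langle x_S,x_{S'}\rangle}$ has density proportional to $(1-\zeta^2)^{(j-2)/2}$. In terms of the beta function, Gautschi's inequality gives
    \[
        \E(1-\zeta^2)^{-k/2} = \frac{\mathrm B(\frac12,\frac{j-k}2)}{\mathrm B(\frac12,\frac j2)} \leq \sqrt{\frac{j}{j-k-1}} \leq \sqrt2.
    \]

    Define $t > 0$ by $1+t^{-2} = e^{n/(4k)}$ and put $Y_S := \exp(-\norm{\Gamma x_S}^2/(2t^2))$. Integrating over $\Gamma$ first, we find $\E Y_S = (1+t^{-2})^{-k/2} = e^{-n/8}$ and
    \[
        \E Y_SY_{S'} = \E\big((1+t^{-2})^2-\zeta^2t^{-4}\big)^{-k/2} \leq e^{-n/4}\,\E(1-\zeta^2)^{-k/2} \leq \sqrt2\,e^{-n/4}.
    \]
    Since $Y_S \leq 1$, the sum $Y := \sum_{S \in \calS}Y_S$ satisfies $\E Y \geq 1$ and $\E Y^2 \leq (1+\sqrt2)(\E Y)^2$. By the Paley--Zygmund inequality, $Y \geq \E Y/10$ with probability at least $0.81/(1+\sqrt2) > 1/3$. In that case $Y_S \geq e^{-n/8}/10$ for some $S$. Using $n \geq 16$ and $n/(4k) \geq 2$, we get
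    \[
        c(\gamma)^2 \leq 2t^2(n/8+\log 10) \leq n e^{-n/(4k)}.
    \]
    It remains to note that $n \leq N \leq 17n/8$.
\end{proof}

\section{Preliminaries for the proof of \texorpdfstring{Theorem~\ref{thm:main}}{the main theorem}}

From now on, $K$ denotes constants that may grow from line to line and depend only on the data fixed in the statement being proved. Representations are real, orthogonal and finite-dimensional. We write $\Pi_E$ for the orthogonal projection onto $E$. The space $\Hom_H(P,U)$ of $H$-equivariant linear maps carries the Frobenius norm.

\subsection{Sorting and linear inequalities}

In (S1), let $H := G$ act on $\R^M = \R^G$ by $(hx)_g = x_{gh}$. In (S2), let $H$ be trivial. Put $W := \R^M \oplus \R^M$ and
\[
    T_{v,w} : P \to W, \qquad T_{v,w}\phi := (\kappa_\phi v,\kappa_\phi w).
\]
Then $(v,w) \mapsto T_{v,w}$ is a linear bijection from $V \times V$ onto $\Hom_H(P,W)$. In (S1), this is because an equivariant map into $\R^G$ is determined by its coordinate at the identity. The bijection multiplies norms by $\sqrt M$ in (S1) and preserves them in (S2). By the triangle inequality for $\dist$,
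\begin{equation}\label{eq:trivial}
    v' \sim w' \implies \dist(v,w) \leq \sqrt2\,\norm{T_{v,w}-T_{v',w'}}_\F.
\end{equation}
Define $\calC_\Phi : \Hom_H(P,W) \to W^N$ by $\calC_\Phi T := (T\phi_i)_{i=1}^N$, and note that $\norm{\calC_\Phi} \leq \norm{\Phi}$.

For $\pi = (\sigma_i,\tau_i)_{i=1}^N \in S_M^{2N}$, let $\Lambda_\pi$ be the matrix whose rows are the following linear forms in $(x_i,y_i)_{i=1}^N \in W^N$:
\begin{itemize}
    \item $(\sigma_ix_i)_{j+1}-(\sigma_ix_i)_j$ and $(\tau_iy_i)_{j+1}-(\tau_iy_i)_j$, for $i \in [N]$ and $j \in [M-1]$;
    \item the coordinates of $\alpha((\sigma_ix_i-\tau_iy_i)_{i=1}^N)$ and their negatives.
\end{itemize}
If $\sigma_i$ sorts $\kappa_{\phi_i}v$ and $\tau_i$ sorts $\kappa_{\phi_i}w$ for every $i$, then
\begin{equation}\label{eq:residual}
    \norm{(\Lambda_\pi\calC_\Phi T_{v,w})_+} = \norm{\gamma(v)-\gamma(w)},
\end{equation}
where the positive part is taken entrywise. Moreover, for all $\pi$, $v'$ and $w'$,
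\begin{equation}\label{eq:solution}
    \Lambda_\pi\calC_\Phi T_{v',w'} \leq 0 \implies \gamma(v') = \gamma(w').
\end{equation}
If $\alpha$ is windowwise, then each row involves only one window, and the inequalities of window $i$ alone imply $\gamma_i(v') = \gamma_i(w')$.

For a matrix $L$, let $\eta(L) > 0$ be the minimum of $\sigma_{\min}(L_J)$ over all non-empty sets $J$ of linearly independent rows, with $\eta(0) := \infty$. We recall Hoffman's bound \cite{Hof} with its proof.

\begin{lemma}\label{lem:hoffman}
    For every $x$, there is $x'$ with $Lx' \leq 0$ and $\norm{x-x'} \leq \norm{(Lx)_+}/\eta(L)$.
\end{lemma}

\begin{proof}
    Let $x'$ be the point of the cone $\{z : Lz \leq 0\}$ nearest to $x$, and suppose $x' \neq x$. By the optimality conditions and Carath\'eodory's theorem, $x-x' = L_J^*y$ with $y \geq 0$, where the rows in $J$ are independent and $L_Jx' = 0$. So $\norm{x-x'}^2 = \langle y,L_Jx\rangle \leq \norm{y}\norm{(Lx)_+}$, while $\norm{y} \leq \norm{x-x'}/\eta(L)$.
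\end{proof}

\subsection{Counting small singular values}

In this subsection, we fix a finite group $H$, a representation $U$ of dimension $u \geq 1$, a finite family $\calE$ of subspaces of $U$ and a number $A \geq 1$. The subspaces need not be invariant. For $\Sigma$ positive definite, $\det_E\Sigma$ denotes the determinant of its compression to $E$, which is $1$ if $E = 0$. The first lemma is an equivariant form of an estimate familiar from Brascamp--Lieb theory (cf.~\cite{BCCT}).

\begin{lemma}\label{lem:flag}
    There is $c_0 > 0$ with the following property. For every orthogonal decomposition $U = U_1 \oplus \dots \oplus U_q$ into nonzero subrepresentations, there are subrepresentations $0 = S_0 \subsetneq \dots \subsetneq S_q = U$ with $S_a/S_{a-1} \cong U_a$ such that
    \[
        \det\nolimits_E\Big(\sum_{a=1}^q\lambda_a\Pi_{U_a}\Big) \geq c_0\prod_{a=1}^q\lambda_a^{\dim\Pi_ES_a-\dim\Pi_ES_{a-1}}
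    \]
    for all $E \in \calE$ and all $\lambda_1,\dots,\lambda_q > 0$.
\end{lemma}

\begin{proof}
    Take an orthonormal basis $(e_l)$ with $e_l \in U_{a(l)}$. By the Cauchy--Binet formula, the left-hand side is
    \[
        \sum_{\abs{I} = \dim E}\det\big((\Pi_Ee_l)_{l \in I}\big)^2\prod_{l \in I}\lambda_{a(l)}.
    \]
    It is thus a polynomial in $\lambda$ with non-negative coefficients, and these depend continuously on the projections $\Pi_{U_a}$. Put $S_a := U_1 \oplus \dots \oplus U_a$. Selecting a basis of $E$ greedily from the vectors $\Pi_Ee_l$, in order of increasing $a(l)$, shows that the monomial in the statement has a positive coefficient.

    For all nearby decompositions and all $E \in \calE$, the coefficients of these same monomials stay bounded away from zero. The summands also keep their isomorphism types, since $\Pi_{U_a'}$ maps $U_a$ isomorphically onto $U_a'$ when $\norm{\Pi_{U_a}-\Pi_{U_a'}} < 1$. So one chain $(S_a)$ serves a whole neighbourhood. The space of decompositions is compact, and a finite subcover gives $c_0$.
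\end{proof}

Let $P$ be a representation of $H$ with $\dim P \leq AN$. Let $\phi_1,\dots,\phi_N \in P$ be independent Gaussian vectors with identity covariance and arbitrary means, and let $\Omega$ be the event $\norm{\Phi} \leq A\sqrt N$. For deterministic $E_1,\dots,E_N \in \calE$, define
\begin{equation}\label{eq:L}
    L : \Hom_H(P,U) \to \bigoplus_{i=1}^NE_i, \qquad LT := N^{-1/2}(\Pi_{E_i}T\phi_i)_{i=1}^N.
\end{equation}
On $\Omega$, we have $\norm{L} \leq A$. For a subrepresentation $S \subseteq U$, put
\[
    \nu(S) := \dim\Hom_H(P,S), \qquad \rho(S) := \sum_{i=1}^N\dim\Pi_{E_i}S.
\]
These count the unknowns and the equations in $LT = 0$ when $T$ takes values in $S$. Let $\mu$ be the maximum of $\nu(S)-\rho(S)$ over all nonzero subrepresentations $S$. It may be negative.

\begin{lemma}\label{lem:count}
    There is $K = K(H,U,\calE,A)$ such that, for all integers $j \geq 1$ and all $0 < t \leq 1/2$,
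    \[
        \Prob\big(\Omega \text{ holds and } L^*L \text{ has at least $j$ eigenvalues in } [0,t^2]\big) \leq K^Nt^{\,j-\mu-2u^2}.
    \]
\end{lemma}

\begin{proof}
    Both $\nu(U)$ and $\abs{\mu}$ are at most $KN$, and we may assume $j \leq \nu(U)$. Put $R := 1/t$, normalise Lebesgue measure on $\Hom_H(P,U)$ so that the unit ball has volume one, and consider
    \[
        X := \int_{\calS}e^{-N\norm{LT}^2/2}\,dT, \qquad \calS := \{T : R/2 \leq \norm{T}_\F \leq 2R\}.
    \]
    The lemma follows from Markov's inequality and the next two claims.

    \medskip\noindent\emph{Claim 1.} On the event in the statement, $X \geq K^{-N}R^j$.

    \medskip\noindent\emph{Proof of Claim 1.} There is a $j$-dimensional subspace on which $\norm{LT} \leq t\norm{T}_\F$. By comparison of volumes, the shell $R \leq \norm{T}_\F \leq 3R/2$ of that subspace contains $R^j/2^{j+1}$ or more points at mutual distances at least $2$. The open unit balls of $\Hom_H(P,U)$ around them are disjoint and lie in $\calS$. On these balls, $\norm{LT} \leq 3/2+A$. The claim follows.

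    \medskip\noindent\emph{Claim 2.} $\E X \leq K^NR^{\mu+2u^2}$.

    \medskip\noindent\emph{Proof of Claim 2.} For every linear map $Q$, and whatever the mean of $\phi_i$, we have $\E e^{-\norm{Q\phi_i}^2/2} \leq \det(I+QQ^*)^{-1/2}$. With $\Sigma(T) := I+TT^*$, it follows that
    \[
        \E X \leq \int_{\calS}\prod_{i=1}^N\big(\det\nolimits_{E_i}\Sigma(T)\big)^{-1/2}\,dT.
    \]
    The set $\Sigma(\calS)$ contains a $1/2$-net for the operator norm with at most $(17R^2)^{u^2}$ elements. Fix a member $\Sigma$ of the net. It commutes with $H$, so $\Sigma = \sum_a\lambda_a\Pi_{U_a}$ with subrepresentations $U_a$ and $\lambda_1 > \dots > \lambda_q \geq 1$. Also $R^2/(4u) \leq \lambda_1 \leq 5R^2$.

    If $\norm{\Sigma(T)-\Sigma} \leq 1/2$, then $\Sigma(T) \succeq \Sigma/2$ and $TT^* \preceq \Sigma$. The second relation places $T$ in the ellipsoid $\norm{\Sigma^{-1/2}T}_\F \leq \sqrt u$, whose volume is $u^{\nu(U)/2}\prod_a\lambda_a^{\nu(U_a)/2}$. Take the chain $(S_a)$ of Lemma~\ref{lem:flag}, and put $x_a := \nu(S_a)-\rho(S_a)$ and $\lambda_{q+1} := 1$. Then $x_0 = 0$, and $x_a \leq \mu$ for $a \geq 1$. The maps $T$ under consideration therefore contribute at most
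    \[
        K^N\prod_{a=1}^q\lambda_a^{(x_a-x_{a-1})/2} = K^N\prod_{a=1}^q\Big(\frac{\lambda_a}{\lambda_{a+1}}\Big)^{x_a/2} \leq K^N\lambda_1^{\mu/2}
    \]
    to the integral. As $\abs{\mu} \leq KN$, this is at most $K^NR^\mu$ for either sign of $\mu$. Summing over the net proves the claim.
\end{proof}

\subsection{Determinants of integer systems}

Lemma~\ref{lem:count} loses $2u^2$ in the exponent, so it is of no use for systems without redundancy. For these, we exploit integrality. We return to the settings (S1) and (S2).

\begin{lemma}\label{lem:det}
    There is $K = K(G)$ with the following property. Let $\Lambda$ be an integer $r \times 2MN$ matrix with $\norm{\Lambda} \leq b$, where $b \geq 2$, and suppose that
    \[
        p(\Phi) := \det\big(N^{-1}\Lambda\calC_\Phi\calC_\Phi^*\Lambda^*\big)
    \]
    is not the zero polynomial. If the windows are independent Gaussian vectors with identity covariance and arbitrary means, then $\E\,p(\Phi)^{-1/(8M)} \leq b^{KN}$.
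\end{lemma}

\begin{proof}
    Note that $r \leq 2d \leq 2MN$. Let $F(\Phi)$ be the sum of the squared moduli of the $r \times r$ minors of $\Lambda\calC_\Phi$ in an orthonormal basis. This also makes sense for complex windows, and $F = N^rp$ for real ones. Each minor is homogeneous of degree $r$. Since only $2M$ rows of $\calC_\Phi$ involve a given window, each minor has degree at most $2M$ in that window, by the Cauchy--Binet formula.

    \medskip\noindent\emph{Claim 1.} There is $\Phi_1$ with $\norm{\calC_{\Phi_1}}_\F^2 \leq KN$ and $F(\Phi_1) \geq b^{-KN}$.

    \medskip\noindent\emph{Proof of Claim 1.} In (S1), realise each irreducible real representation of $G$, once and for all, by orthogonal matrices with real algebraic entries. These entries lie in a number field $\mathbb F$ and become algebraic integers after multiplication by some $q \in \mathbb N$. Choose an orthonormal basis of $V = P$ in which $G$ acts by direct sums of these matrices. In (S2), use the standard bases, $\mathbb F = \mathbb Q$ and $q = 1$.

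    Let $\widetilde\calC_\Phi$ be the matrix of $(v,w) \mapsto \calC_\Phi T_{v,w}$, and let $f$ be an $r \times r$ minor of $\Lambda\widetilde\calC_\Phi$ that does not vanish identically. Then $F \geq M^{-r}f^2$. Pick a monomial of $f$ and set all variables not occurring in it to zero. What remains is a nonzero polynomial in at most $r$ variables, of degree at most $2M$ in each. So $f(\Phi_1) \neq 0$ for some $\Phi_1$ with at most $r$ nonzero coordinates, all in $\{1,\dots,2M\}$.

    For each embedding $\iota : \mathbb F \to \C$, we have $\norm{\iota\widetilde\calC_{\Phi_1}}_\F^2 \leq Kr$. The AM--GM inequality for singular values gives $\abs{\iota f(\Phi_1)} \leq (Kb^2)^{r/2}$. The conjugates of the nonzero algebraic integer $q^rf(\Phi_1)$ have a product of modulus at least one. Hence $\abs{f(\Phi_1)} \geq b^{-KN}$, and the claim follows.

    \medskip\noindent\emph{Claim 2.} If $Z$ consists of $N$ independent standard complex Gaussian vectors in $P \otimes \C$, then $\E F(Z) \geq N^rb^{-KN}$.

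    \medskip\noindent\emph{Proof of Claim 2.} Let the irreducible character $\chi$ of $H$ have degree $d_\chi$, multiplicity $n_\chi$ in $P \otimes \C$ and multiplicity $w_\chi$ in $W \otimes \C$. For any complex windows $Z$, the $\chi$-isotypic part of each window is a $d_\chi \times n_\chi$ matrix, and stacking these gives $Z_\chi \in \C^{d_\chi N \times n_\chi}$. By Schur's lemma, there are unitary coordinates, independent of $Z$, in which $\calC_Z$ is block diagonal with $w_\chi$ copies of $d_\chi^{-1/2}Z_\chi$ for each $\chi$. We work in these coordinates.

    The group $\Theta := \prod_\chi\mathrm U(d_\chi N)$ acts on windows by left multiplication. This preserves the Gaussian law, and $\calC_{\theta Z} = \varrho(\theta)\calC_Z$ for a unitary representation $\varrho$ of dimension $2MN$. Each orbit contains a point at which $\calC_Z\calC_Z^*$ is diagonal, with entries $\xi_l(Z)$ that decrease within each block. These entries vanish outside the set $\calI$ formed by the first $m_\chi := \min\{d_\chi N,n_\chi\}$ positions of each block. By the Cauchy--Binet formula,
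    \begin{equation}\label{eq:average}
        \overline F(Z) := \int_\Theta F(\theta Z)\,d\theta = \sum_{I \subseteq \calI,\,\abs{I} = r}a_I\prod_{l \in I}\xi_l(Z),
    \end{equation}
    where $a_I := \int_\Theta\abs{\det(\Lambda\varrho(\theta))_I}^2\,d\theta \geq 0$ and the subscript selects columns.

    Each minor of $\Lambda\varrho(\theta)\calC_{\Phi_1}$ lies in the span of the matrix coefficients of $\wedge^r\varrho$. This is a translation invariant space of dimension at most $16^{MN}$. Its reproducing kernel is constant on the diagonal, so its members satisfy $\norm{\cdot}_\infty^2 \leq 16^{MN}\norm{\cdot}_{L^2}^2$. Thus $F(\Phi_1) \leq 16^{MN}\overline F(\Phi_1)$. Moreover, $\prod_{l \in I}\xi_l(\Phi_1) \leq \exp\norm{\calC_{\Phi_1}}_\F^2$. Claim~1 and \eqref{eq:average} now give $\sum_Ia_I \geq b^{-KN}$.

    Let $Z$ be Gaussian. Since $xe^{-x} \leq \min\{x,1\}$, every $I$ in \eqref{eq:average} satisfies
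    \[
        \prod_{l \in I}\frac{\xi_l}N \geq Y := \prod_{l \in \calI}\frac{\xi_l}Ne^{-\xi_l/N}.
    \]
    By Gram--Schmidt orthogonalisation, the product of the $m_\chi$ squared singular values of $Z_\chi$ is a product of $m_\chi$ independent gamma variables with distinct positive integer shapes. A gamma variable of shape $j$ has expected logarithm at least $\log j-1$. So each block contributes at least
    \[
        \log(m_\chi!)-m_\chi-m_\chi\log(d_\chi N) \geq -3d_\chi N
    \]
    to $\E\sum_{l \in \calI}\log(\xi_l/N)$. Also $\sum_\chi w_\chi d_\chi = 2M$ and $\E\sum_l\xi_l/N = \sum_\chi w_\chi n_\chi = 2d$. Jensen's inequality gives $\E Y \geq e^{-8MN}$. The claim follows from $\E F(Z) = \E\overline F(Z) \geq N^r\,\E Y\sum_Ia_I$.

    \medskip
    We return to real windows $\Phi = \Phi_0+\Psi$. Let $f = \sum_\beta c_\beta x^\beta$ be a real homogeneous polynomial. The top-degree part of the Hermite expansion of $f(\Phi_0+\Psi)$ is $\sum_\beta c_\beta\mathrm{He}_\beta(\Psi)$, so
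    \[
        \E f(\Phi)^2 \geq \sum_\beta\beta!\,c_\beta^2 = \E\abs{f(Z)}^2.
    \]
    Applying this to all minors and using Claim~2, we get $\E p \geq b^{-KN}$.

    Finally, the Carbery--Wright inequality \cite[Theorem~8]{CW} states that a nonzero polynomial $f$ of degree at most $\ell$ in a Gaussian vector satisfies $\Prob(\abs{f} \leq x\,\E\abs{f}) \leq C_0\ell x^{1/\ell}$ for all $x > 0$, with $C_0$ absolute. By integration,
    \[
        \E\abs{f}^{-1/(2\ell)} \leq (1+C_0\ell)(\E\abs{f})^{-1/(2\ell)}.
    \]
    The conditional expectation $p_i := \E[p \mid \phi_1,\dots,\phi_i]$ is an almost surely positive polynomial, of degree at most $\ell := 4M$ in $\phi_i$. Applying the last inequality in the variable $\phi_i$ gives $\E p_i^{-1/(8M)} \leq K\,\E p_{i-1}^{-1/(8M)}$. Hence $\E p^{-1/(8M)} \leq K^N(\E p)^{-1/(8M)} \leq b^{KN}$.
\end{proof}

\section{The proof of \texorpdfstring{Theorem~\ref{thm:main}}{the main theorem}}

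We begin with two deterministic estimates. The first is the usual upper Lipschitz bound (cf.~\cite{BTW}). The second is a direct application of Hoffman's bound.

\begin{proposition}\label{prop:deterministic}
    For all windows and all real readouts, $C(\gamma) \leq \sqrt M\norm{\alpha}\norm{\Phi}$. If $\gamma$ separates orbits, then $c(\gamma) \geq 2^{-1/2}\min_\pi\eta(\Lambda_\pi\calC_\Phi) > 0$.
\end{proposition}

\begin{proof}
    Sorting is $1$-Lipschitz and $\sum_i\norm{\kappa_{\phi_i}v}^2 \leq M\norm{\Phi}^2\norm{v}^2$. Together with invariance, this gives the first bound. For the second, take $v,w \in V$ and a $\pi$ that sorts their coorbits. By Lemma~\ref{lem:hoffman}, \eqref{eq:residual} and \eqref{eq:solution}, there are $v',w'$ with $\gamma(v') = \gamma(w')$ and
    \[
        \norm{T_{v,w}-T_{v',w'}}_\F \leq \norm{\gamma(v)-\gamma(w)}/\eta(\Lambda_\pi\calC_\Phi).
    \]
    Separation gives $v' \sim w'$, and we conclude by \eqref{eq:trivial}.
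\end{proof}

Next comes the error bound with erasures. Fix a finite group $H$, a representation $W$ of dimension $m \geq 1$, a finite set $\calF \subseteq W$ and a number $A \geq 1$. As before, $P$ is a representation with $\dim P \leq AN$, the windows are independent Gaussian vectors with identity covariance, and $\Omega$ is the event $\norm{\Phi} \leq A\sqrt N$.

A \emph{system} is a sequence of subsets $\calF_1,\dots,\calF_N \subseteq \calF$. A map $T \in \Hom_H(P,W)$ \emph{satisfies window $i$} if $\langle\ell,T\phi_i\rangle \leq 0$ for all $\ell \in \calF_i$. Its \emph{residual} is
\[
    \res(T) := \Big(\frac1N\sum_{i=1}^N\sum_{\ell \in \calF_i}\langle\ell,T\phi_i\rangle_+^2\Big)^{1/2}.
\]

\begin{proposition}[Error bound with erasures]\label{prop:erasure}
    There is $K = K(H,W,\calF,A)$ such that, for each integer $k$ with $K \leq k \leq N$, the following holds on $\Omega$ outside an event of probability at most $e^{-2N}$. For every system and every $T \in \Hom_H(P,W)$, there is $T' \in \Hom_H(P,W)$ that satisfies all but at most $k$ windows and obeys
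    \[
        \norm{T-T'}_\F \leq K^{N/k}\res(T).
    \]
\end{proposition}

The proof is an induction over subrepresentations of $W$. For the constants to be uniform, only finitely many subrepresentations may occur, and we first single these out.

For a subrepresentation $U \subseteq W$ and $J \subseteq \calF$, put $E(U,J) := \Pi_U(\operatorname{span}J)$. The \emph{signature} of a subrepresentation $S \subseteq U$ consists of its isomorphism type and the numbers $\dim\Pi_{E(U,J)}S$, for $J \subseteq \calF$. We call $S$ \emph{distinguished in $U$} if no other subrepresentation of $U$ has the same signature. There are finitely many signatures, so $U$ has finitely many distinguished subrepresentations. Let $\calW$ be the smallest family that contains $W$ and is closed under passing to distinguished subrepresentations. Since proper subrepresentations have smaller dimension, $\calW$ is finite. It depends only on $H$, $W$ and $\calF$.

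Set $h := \lfloor k/(2m+4)\rfloor$. We take $k$ so large that $h \geq 4m^2$, and then $h \geq k/(4m+8)$. The next lemma says that a system of equations either forces $T$ towards a smaller member of $\calW$ or is almost surjective.

\begin{lemma}[Dichotomy]\label{lem:dichotomy}
    There is a deterministic $t \in [K^{-N/k},1/2]$ such that the following holds on $\Omega$ outside an event of probability at most $e^{-2N}$. For every nonzero $U \in \calW$ and all $J_1,\dots,J_N \subseteq \calF$, the operator $L$ of \eqref{eq:L} with $E_i := E(U,J_i)$ has one of two properties.
    \begin{enumerate}[(I)]
        \item There is $U' \in \calW$ with $U' \subsetneq U$ such that $t\norm{T-\Pi_{U'}T}_\F \leq \norm{LT}$ for all $T \in \Hom_H(P,U)$.
        \item $LL^*$ has fewer than $h(m+1)$ eigenvalues in $[0,t^2]$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    Fix $U$, the sets $J_i$ and, for now, any $t \in (0,1/2]$. For subrepresentations $S \subseteq U$, define
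    \[
        \psi(S) := \nu(S)-\rho(S)+h\dim S.
    \]
    The functions $\nu$ and $\dim$ are modular and $\rho$ is submodular, so
    \[
        \psi(S+S')+\psi(S \cap S') \geq \psi(S)+\psi(S').
    \]
    Hence sums of maximisers of $\psi$ are maximisers, and one maximiser $U'$ contains all others. A subrepresentation with the signature of $U'$ is a maximiser of the same dimension, and so equals $U'$. Thus $U'$ is distinguished and belongs to $\calW$.

    Suppose first that $U' \neq U$. Let $Q$ be the orthogonal complement of $U'$ in $U$, put $E_i' := E_i \cap Q$, and let $L'$, $\rho'$, $\mu'$ be associated with $Q$ and $(E_i')$. From the identity $\dim\Pi_ES = \dim E-\dim(E \cap S^\perp)$, we get $\rho'(S) = \rho(U'+S)-\rho(U')$ for $S \subseteq Q$. Since $\psi(U'+S) \leq \psi(U')$, it follows that $\mu' \leq -h$. Apply Lemma~\ref{lem:count} with $j = 1$. On $\Omega$, outside an event of probability at most $K^Nt^{h/2}$, we have $L'^*L' \succeq t^2I$. Then
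    \[
        t\norm{\Pi_QT}_\F \leq \norm{L'\Pi_QT} \leq \norm{LT},
    \]
    because $E_i'$ lies in both $Q$ and $E_i$. This is (I).

    Suppose now that $U' = U$, and put $j := \nu(U)-\rho(U)+h(m+1)$. From $\psi(U) \geq \psi(0) = 0$, we get $j \geq h \geq 1$. From $\psi(U) \geq \psi(S)$ for all $S$, we get $\mu \leq j-h$. Apply Lemma~\ref{lem:count} again. On $\Omega$, outside an event of probability at most $K^Nt^{h/2}$, more than $\nu(U)-j = \rho(U)-h(m+1)$ singular values of $L$ exceed $t$. The target of $L$ has dimension $\rho(U)$, so this is (II).

    Lemma~\ref{lem:count} has been applied with finitely many choices of its fixed data, and there are at most $\abs{\calW}2^{\abs{\calF}N}$ choices of $U$ and $(J_i)$. The total exceptional probability is thus at most $K_1^Nt^{h/2}$ for a constant $K_1 \geq 1$. We take $t := (e^2K_1)^{-2N/h}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:erasure}]
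    Assume that $\Omega$ and the conclusion of Lemma~\ref{lem:dichotomy} hold, and fix a system. Put $R := K_*(N/k)^{3/2}/t$, where the constant $K_* \geq 1$ is chosen below. We prove the following claim for a suitable constant $K' \geq 1$. It implies the proposition, because $(K'R/t)^m \leq K^{N/k}$.

    \medskip\noindent\emph{Claim.} For $U \in \calW$ and $T \in \Hom_H(P,U)$, there is $T' \in \Hom_H(P,U)$ that satisfies all but at most $k$ windows and has $\norm{T-T'}_\F \leq (K'R/t)^{\dim U}\res(T)$.

    \medskip\noindent\emph{Proof of the claim.} We use induction on $\dim U$. Put $\delta := \res(T)$. If $\delta = 0$, which includes the case $U = 0$, take $T' = T$. Otherwise, collect the inequalities that are violated or nearly tight:
    \[
        J_i := \{\ell \in \calF_i : \langle\ell,T\phi_i\rangle \geq -R\delta\}.
    \]
    Let $E_i$ and $L$ be as in Lemma~\ref{lem:dichotomy}. Since there are finitely many pairs $(U,J)$, we have $\norm{\Pi_{E_i}x}^2 \leq K\sum_{\ell \in J_i}\langle\ell,x\rangle^2$ for all $x \in U$. Therefore $\norm{LT} \leq KR\delta$.

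    Suppose that (I) holds, and put $T_1 := \Pi_{U'}T$. Then $\norm{T-T_1}_\F \leq KR\delta/t$. On $\Omega$, the residual is $K$-Lipschitz, so $\res(T_1) \leq KR\delta/t$ as well. The induction hypothesis for $U'$ and $T_1$ provides $T'$, with the required bound if $K' \geq 2K$.

    Suppose that (II) holds. By Lemma~\ref{lem:hoffman}, applied to finitely many cones in $U$, there are $z_i \in U$ with
    \[
        \langle\ell,z_i\rangle \leq 0 \quad (\ell \in \calF_i), \qquad \frac1N\sum_{i=1}^N\norm{z_i-T\phi_i}^2 \leq K\delta^2.
    \]
    Let $y_i \in \bigoplus_lE_l$ have $i$-th component $N^{-1/2}\Pi_{E_i}(z_i-T\phi_i)$ and all other components zero. Let $Y$ be the spectral subspace of $LL^*$ for $[0,t^2]$. We would like to solve $L\Xi = \sum_iy_i$, and we remove the obstruction in $Y$ by changing few of the summands. Consider the polytope
    \[
        \Big\{\omega \in [0,N/h]^N : \sum_i\omega_i = N,\ \sum_i(1-\omega_i)\Pi_Yy_i = 0\Big\}.
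    \]
    It contains $(1,\dots,1)$, so it has a vertex $\omega$. At most $\dim Y+1 \leq h(m+1)$ coordinates of $\omega$ lie strictly between $0$ and $N/h$, and at most $h$ coordinates equal $N/h$. So at most $h(m+2) \leq k/2$ coordinates are nonzero.

    The vector $y := \sum_i(1-\omega_i)y_i$ is orthogonal to $Y$ and has norm at most $K(N/k)\delta$. Hence $y = L\Xi$ for some $\Xi \in \Hom_H(P,U)$ with
    \begin{equation}\label{eq:correction}
        \norm{\Xi}_\F \leq K(N/k)\delta/t,
    \end{equation}
    where the constant does not depend on $K_*$. Put $T' := T+\Xi$.

    Let $\omega_i = 0$. Then $\Pi_{E_i}T'\phi_i = \Pi_{E_i}z_i$, so $\langle\ell,T'\phi_i\rangle = \langle\ell,z_i\rangle \leq 0$ for all $\ell \in J_i$. An inequality $\ell \in \calF_i \setminus J_i$ can fail for $T'$ only if $\langle\ell,\Xi\phi_i\rangle > R\delta$. As $\sum_i\norm{\Xi\phi_i}^2 \leq A^2N\norm{\Xi}_\F^2$, the number of windows at which this happens is at most
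    \[
        \frac{KN\norm{\Xi}_\F^2}{R^2\delta^2} \leq \frac{KN^3}{k^2t^2R^2} = \frac{Kk}{K_*^2}.
    \]
    This is at most $k/2$ when $K_*$ is large. So $T'$ satisfies all but at most $k$ windows. Since $R \geq N/k$, inequality \eqref{eq:correction} gives the required bound.
\end{proof}

We can now assemble the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Put $A := B+M+3$. We have $\dim P \leq d \leq MN$, and the standard Gaussian norm estimate gives
    \[
        \Prob\big(\norm{\Psi} > \sqrt{\dim P}+3\sqrt N\big) \leq e^{-2N}.
    \]
    So $\Omega$ fails with probability at most $e^{-2N}$. On $\Omega$, Proposition~\ref{prop:deterministic} gives $C(\gamma) \leq K\norm{\alpha}\sqrt N$. It remains to estimate $c(\gamma)$.

    \medskip\noindent\emph{Item (a).} Finite distortion implies separation. For the converse, put $b := 3\norm{\alpha} \geq 3$, so that $\norm{\Lambda_\pi} \leq b$. The integer matrix $\alpha$ has at most $\norm{\alpha}_\F^2 \leq MN\norm{\alpha}^2$ nonzero rows. Hence $\Lambda_\pi$ has at most $MNb^2$ nonzero rows, and at most $(eb^2/2)^{2MN}$ sets of $2MN$ or fewer such rows. There are $(M!)^{2N}$ choices of $\pi$. Altogether, at most $b^{KN}$ row submatrices $\Lambda$ of the matrices $\Lambda_\pi$ have a nonzero polynomial $p$ in Lemma~\ref{lem:det}.

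    By that lemma and Markov's inequality, with probability at least $1-e^{-N}$ all these polynomials satisfy $p(\Phi) \geq b^{-KN}$. Suppose that this event and $\Omega$ occur. If $\Lambda\calC_\Phi$ has independent rows, then $p$ is nonzero. The singular values of $N^{-1/2}\Lambda\calC_\Phi$ number at most $2MN$, are at most $bA$, and have product $\sqrt{p(\Phi)}$. So the least of them is at least $b^{-KN}$. If $\gamma$ separates orbits, Proposition~\ref{prop:deterministic} now yields
    \begin{equation}\label{eq:exponential}
        c(\gamma) \geq (2\norm{\alpha})^{-KN}\sqrt N,
    \end{equation}
    which proves (a).

    \medskip\noindent\emph{Item (b).} The rows of the matrices $\Lambda_\pi$ that belong to a single window come from a finite set $\calF \subseteq W$, which depends only on $M$ and $\calA$. Let $K_0 \geq 1$ be an integer for which Proposition~\ref{prop:erasure} holds with these data. On $\Omega$, outside an event of probability at most $Ne^{-2N}$, its conclusion holds for all $k$ with $K_0 \leq k \leq N$.

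    Suppose that $s := s(\gamma) > K_0$, and take $k := s-1$. Given $v,w \in V$, choose $\pi$ sorting their coorbits and consider the system formed by the rows of $\Lambda_\pi$. By \eqref{eq:residual}, $\res(T_{v,w}) \leq N^{-1/2}\norm{\gamma(v)-\gamma(w)}$. Proposition~\ref{prop:erasure} provides $T' = T_{v',w'}$ with $\gamma_i(v') = \gamma_i(w')$ for all but at most $s-1$ indices. By the definition of $s$, this forces $v' \sim w'$. Now \eqref{eq:trivial} gives
    \[
        \dist(v,w) \leq \sqrt2\,K_0^{N/(s-1)}N^{-1/2}\norm{\gamma(v)-\gamma(w)},
    \]
    and so $c(\gamma) \geq K^{-N/s}\sqrt N$. Rationality of $\calA$ has not been used so far.

    For $1 \leq s \leq K_0$, apply \eqref{eq:exponential} to $q\alpha$, where $q$ is a common denominator for $\calA$. Since $\norm{q\alpha} \leq K$, we obtain $c(\gamma) \geq K^{-N}\sqrt N \geq (K^{K_0})^{-N/s}\sqrt N$. The total probability of failure is at most $e^{-N}+(N+1)e^{-2N} \leq 2e^{-N}$.

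    \medskip\noindent\emph{Item (c).} Let $a \geq 1$ bound the norms of the matrices in $\calA$. Fix $I \subseteq [N]$ with $\abs{I} = k \geq 1$, and let $\Omega_I$ be the event that the maps $\gamma_i$ with $i \notin I$ fail to separate orbits. Condition on windows outside $I$ for which $\Omega_I$ occurs. Choose $v,w$ that these windows do not distinguish, normalised by scaling and the group action so that $\norm{v-w} = \dist(v,w) = 1$. Then
    \[
        c(\gamma)^2 \leq a^2\sum_{i \in I}\norm{\kappa_{\phi_i}(v-w)}^2.
    \]
    The windows in $I$ are still independent and standard Gaussian, and the map $\phi \mapsto \kappa_\phi(v-w)$ has squared Frobenius norm at most $M$. By convexity, $\E\exp(\norm{\kappa_{\phi_i}(v-w)}^2/(4M)) \leq \sqrt2$. Markov's inequality gives
    \[
        \Prob\big(\Omega_I \text{ holds and } c(\gamma)^2 > 16Ma^2k\log(eN/k)\big) \leq 2^{k/2}(eN/k)^{-4k}.
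    \]
    There are at most $(eN/k)^k$ sets of size $k$, and $(eN/k)^k \geq eN$. So the sum of these probabilities over all $I$ is at most $\sum_{k=1}^N(eN/k)^{-2k} \leq 1/N$. If $\gamma$ separates orbits, then $\Omega_I$ holds for some $I$ of size $s(\gamma) \geq 1$, and (c) follows.
\end{proof}

\end{document}
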